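# AS GOOD AS IT GETS: THE COMPUTATIONAL LIMITS OF SUBSET SELECTION AND SPARSE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp proved that convex relaxation selects only atoms from the optimal sparse approximation of a signal, and that it finds every optimal atom whose coefficient exceeds an explicit geometric bound. This report asks whether any efficient algorithm can lower the bound. Under a standard complexity hypothesis, none can. For every value of the geometric parameters, it is intractable to name even one optimal atom when the coefficients fall slightly below the bound. Tropp's guarantee for error-constrained approximation is also exactly optimal. The answer changes when the whole dictionary is incoherent. There, the constant 3 in his basic theorem can be replaced by any number above $1+\sqrt2$ in quasi-polynomial time, while every number below $1+\sqrt2$ is NP-hard to achieve.

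## 1. Introduction

Subset selection asks for the approximation of a signal that minimizes the squared error plus a charge of $\tau^2$ for each atom used. The problem is NP-hard. Nevertheless, the report *Just Relax* [Tro04] shows that, under geometric hypotheses, its $\ell_1$ relaxation makes two promises.

1. Every atom that the relaxation selects belongs to the optimal subset.
2. The relaxation selects every optimal atom whose coefficient exceeds a certain multiple of $\tau$.

An optimal coefficient can be as small as $\tau$, so the second promise leaves a band of atoms unaccounted for. One might blame the $\ell_1$ penalty, which shrinks coefficients, and hope that a nonconvex penalty or a stronger relaxation would narrow the band. We therefore ask:

> *How large must an optimal coefficient be before some efficient algorithm can find its atom without ever selecting a non-optimal one?*

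⋆ ⋆ ⋆ ⋆ ⋆

Tropp works under two kinds of hypothesis, and we determine the threshold for each.

His main theorem assumes only that the optimal atoms are well separated from each other and from the rest of the dictionary. In this setting, the constant attained by the relaxation is exactly the computational threshold. If all optimal coefficients lie above it, the relaxation finds the entire optimal subset. If they lie slightly below it, no efficient algorithm can be sure of finding a single member.

His introductory theorem assumes that every pair of atoms is nearly orthogonal. This hypothesis contains information that the relaxation's guarantee does not use, and the threshold drops to a new value, which we compute.

Section 2 states the results and reviews earlier work. Section 3 builds a system of local polynomial constraints. Section 4 proves the two lemmata on which the theorems rest. Sections 5 and 6 treat subset selection and error-constrained approximation, and Section 7 lists what remains open.

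## 2. The Problems and Their Thresholds

**2.1. Notation.** The dictionary consists of $N$ unit-norm atoms $\varphi_\omega$, indexed by $\Omega$, which form the columns of $\Phi$. The coherence $\mu$ is the largest absolute inner product between distinct atoms. For a signal $s$, write
$$G=\Phi^*\Phi,\qquad H=G-I,\qquad z=\Phi^*s.$$
If $\Lambda$ indexes linearly independent atoms, then $G_\Lambda$ is their Gram matrix, and their Exact Recovery Coefficient is
$$\operatorname{ERC}(\Lambda)=1-\max_{\omega\notin\Lambda}\|\Phi_\Lambda^+\varphi_\omega\|_1 .$$
The symbol $\|\cdot\|_{p,q}$ denotes the operator norm from $\ell_p$ to $\ell_q$.

Inputs have rational real and imaginary parts. Our algorithm accepts complex data, and our hard instances are real. We specify these instances through $G$ and $z$, and Appendix A converts them to atoms and signals.

An algorithm is *efficient* if it runs in quasi-polynomial time, that is, $\exp((\log n)^{O(1)})$ on inputs of length $n$, and succeeds with probability at least $2/3$. The *complexity hypothesis* is that 3SAT has no efficient algorithm.

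**2.2. Subset Selection.** The problem is to minimize
$$J(c)=\|s-\Phi c\|_2^2+\tau^2\|c\|_0. \tag{2.1}$$
A set $F$ is a *$\kappa$-selection* for a solution $c$ if
$$\{\omega:|c_\omega|>\kappa\tau\}\subset F\subset\operatorname{supp}(c).$$

Fix rational numbers $K\ge1$ and $0<E<1$. An instance has *type* $(K,E)$ if its solution is unique and the support $\Lambda$ of the solution satisfies
$$\|G_\Lambda^{-1}\|_{\infty,\infty}\le K,\qquad \operatorname{ERC}(\Lambda)\ge E .$$
For such an instance, the support of the minimizer of $\frac12\|s-\Phi b\|_2^2+(\tau/E)\|b\|_1$ is a $(K/E)$-selection [Tro04, Theorem 5.2 and its proof].

**Theorem A.** *Assume the complexity hypothesis, and let $\kappa<K/E$. No efficient algorithm finds even one optimal atom in every instance of type $(K,E)$ whose solution is nonzero and has all its nonzero coefficients above $\kappa\tau$. In particular, no efficient algorithm computes $\kappa$-selections for instances of type $(K,E)$.*

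Now fix a rational number $0<\theta<\frac12$. An instance is *$\theta$-incoherent* if it comes with an integer $m$ such that $m\mu\le\theta$ and some solution has at most $m$ atoms. The relaxation then attains $\kappa=1/(1-2\theta)$ [Tro04, Corollary 5.3]. Define the strictly smaller number
$$\kappa_0(\theta)=1+\frac{2\theta}{\sqrt{(1-\theta)(1-2\theta)}} .$$

**Theorem B.** *Consider $\theta$-incoherent instances.*

- *If $\kappa>\kappa_0(\theta)$, a deterministic algorithm computes one set that is a $\kappa$-selection for every solution with at most $m$ atoms. Its running time is $N^{O(\log N)}$ times a polynomial in the input length.*
- *If $\kappa<\kappa_0(\theta)$, it is NP-hard to compute a set that is a $\kappa$-selection for at least one solution.*

At $\theta=\frac13$, the guarantee for the relaxation is $3$, while $\kappa_0=1+\sqrt2$.

**2.3. The Error Constraint.** The second problem is
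$$\min\ \|c\|_0\quad\text{subject to}\quad\|s-\Phi c\|_2\le\varepsilon, \tag{2.2}$$
where $\varepsilon^2$ is rational and ties go to the smaller error. Types and incoherence are defined as before. For a solution $c$ with support $\Lambda$ and nonzero residual, set
$$R=\frac{\|\Phi^*(s-\Phi c)\|_\infty}{\|s-\Phi c\|_2}\cdot\frac{\|\Phi_\Lambda^+\|_{2,1}}{\operatorname{ERC}(\Lambda)}.$$
Convex relaxation and Orthogonal Matching Pursuit each find a subset of $\Lambda$ whose span lies within $\varepsilon\sqrt{1+R^2}$ of $s$ [Tro04, Theorems 6.3 and 6.7]. When $m\mu\le\frac13$, the bound is at most $\varepsilon\sqrt{1+6m}$.

**Theorem C.** *Consider algorithms that return a subset of the support of a solution to (2.2).*

- *Under the complexity hypothesis, for every $\lambda<1$, no efficient algorithm guarantees error $\varepsilon\sqrt{1+\lambda R^2}$ on instances of type $(K,E)$.*
- *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic polynomial-time algorithm guarantees error $o(\sqrt m)\,\varepsilon$ on $\theta$-incoherent instances.*

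**2.4. A Little History.** The exact recovery condition is due to Fuchs and Tropp; see [Tro04]. In statistics it appears as the irrepresentable condition, whose role in the success of the lasso is studied in [ZY06, Wai09]. Chen, Li, Tian and Zhu [CLTZ26] study how many random measurements suffice when the coefficients exceed a large constant times the noise correlations.

Hardness for general dictionaries was proved in [Nat95, DMA97] and strengthened in [FKT15]. Computational lower bounds involving restricted eigenvalues appear in [ZWJ14, GA25]. Lin, Mirrokni and Woodruff [LMW26] determine, under a small-set expansion hypothesis, the power of the condition number by which efficient algorithms must inflate the sparsity. These results concern orders of growth.

Closest to our construction is the work of Çivril [Çiv17], who turns the labels of a probabilistically checkable proof into atoms. His bounds apply at coherence $m^{-1+\epsilon}$ and above, where the guarantees of [Tro04] do not hold. Screening rules [AG20] also certify that certain atoms are optimal, and Theorems A and B limit all efficient rules of this kind. I know of no earlier determination of either threshold.

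## 3. Polynomials, Questions and Labels

This section encodes a formula so that only its satisfying assignment produces appreciable agreement among local views. The tools are standard: arithmetization [BFL91], linearization [She92], aggregation along curves [ALMSS98] and low-degree testing. We give the construction in full because we need the encoding of an assignment to be unique.

**3.1. Label Systems.** A *label system* has a set $Y$ of points, a finite field $\mathbb F$ of values, and $m$ questions. Each question $\ell$ has $k$ slots, and slot $(\ell,i)$ sits at a point $y(\ell,i)$. Exactly $D$ slots sit at each point. Each question has a set of *labels*. A label $\pi$ assigns a value $\pi(i)$ to each slot of its question, with equal values for slots at the same point.

**Proposition 3.1.** *Fix $\xi>0$. Given a 3CNF formula and a marked variable, one can construct in quasi-polynomial time a label system with $D\ge k/\xi$ and the following property.*

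1. *Distinct labels of a question agree in at most $\xi k$ slots.*

*If the formula has exactly one satisfying assignment, there is also a function $P_\star:Y\to\mathbb F$ with two more properties.*

2. *For each $\ell$, the function $i\mapsto P_\star(y(\ell,i))$ is a label, called the true label. The value of the marked variable can be read from any true label.*
3. *Let $\mathcal S$ be a set of questions. Give the labels of each $\ell\in\mathcal S$ nonnegative weights $x_{\ell\pi}$ of total at most one, and give all other labels weight zero. Set*
$$p(y,v)=\frac1D\sum_{(\ell,i)\text{ at }y}\ \sum_{\pi:\,\pi(i)=v}x_{\ell\pi}.$$
*Then $\frac Dk\sum_y\sum_{v\ne P_\star(y)}p(y,v)^2\le\xi|\mathcal S|$.*

We require the low-degree test in the following form, which sharpens a theorem of Arora and Sudan [AS03].

**Theorem 3.2** ([HKSS23, Theorem 1.5]). *Fix $\gamma>0$, and suppose that $q/d$ is sufficiently large in terms of $\gamma$. Let $f:\mathbb F_q^n\to\mathbb F_q$. Suppose that, on a random line, the best univariate polynomial of degree at most $d$ agrees with $f$ on an expected fraction at least $\gamma$ of the line. Then some polynomial of total degree at most $d$ agrees with $f$ on a fraction at least $\gamma/2$ of all points.*

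**3.2. The Identities.** Index the variables by $\{0,1\}^r$, using unit clauses to force any padding variables to zero. Put $n=3r+3$. A clause is a string $w=(x_1,x_2,x_3,b_1,b_2,b_3)\in\{0,1\}^n$, which demands that variable $x_j$ equal $b_j$ for some $j$. Add all tautologies $(x,x,x,0,1,1)$. Let $\chi$ be the multilinear extension of the indicator of the clause set over $\mathbb F=\mathbb F_q$. The prime $q$ is chosen below.

Let $Y=\mathbb F^{1+n}$. For an unknown polynomial $P(w_0,w)$ on $Y$, write $P_j(w)=P(j,w)$ and $g(x)=P_0(x,0,\dots,0)$. Define
$$T_jf=(1-w_j)\,f|_{w_j=0}+w_j\,f|_{w_j=1}.$$
Let $L_0,\dots,L_{n+1}$ be the Lagrange polynomials for the nodes $0,\dots,n+1$. We impose the identities
$$P=\sum_{j=0}^{n+1} L_j(w_0)P_j,\qquad P_0(w)=g(x_1),\qquad P_1(w)=\chi(w)\prod_{j=1}^3(g(x_j)-b_j),$$
$$P_0=T_jP_0\quad\text{and}\quad P_{j+1}=T_jP_j\quad(1\le j\le n),\qquad P_{n+1}=0 .$$

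They say that $g$ is multilinear, that $g$ determines $P$, and that $P_1$ vanishes on the Boolean cube. The tautologies then force $g$ to be Boolean on its cube. Hence the polynomial solutions correspond bijectively with the satisfying assignments. Each solution has degree at most $d=3n+1$. When there is just one, call it $P_\star$.

At a point $y$, the identities involve $P$ only through values $P(A_1y),\dots,P(A_hy)$, where the $A_j$ are fixed affine maps and $h=\Theta(n)$. We include among the $A_j$ the constant map that evaluates $g$ at the marked variable. If a polynomial of degree at most $d$ is not a solution, the Schwartz–Zippel Lemma shows that it satisfies all the identities at no more than a fraction $4d/q$ of the points.

**3.3. The Questions.** A question is a quadruple $(y_0,y_1,y_2,y_3)\in Y^4$ with $y_3\neq0$. Let $\Gamma$ be the curve of degree at most $h+1$ whose values at $1,\dots,h+2$ are $A_1y_0,\dots,A_hy_0,y_1,y_2$. The slots are the pairs $(t,u)\in\mathbb F^2$ with $t\notin\{1,\dots,h\}$. Slot $(t,u)$ sits at $\Gamma(t)+uy_3$.

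A label is a polynomial $\pi(t,u)$ such that

- its total degree is at most $d(h+1)$, and its degree in $u$ is at most $d$;
- all identities hold at $y_0$ when $\pi(j,0)$ replaces $P(A_jy_0)$; and
- it gives equal values to slots at the same point.

Choose $\gamma$ with $\sqrt{2\gamma}\le\xi/2$. Take $q$ between $Cdh$ and $2Cdh$, where $C$ is sufficiently large in terms of $\xi$ and $\gamma$. There are $q^{O(n)}$ questions with $q^{O(d^2h^2)}$ candidate labels each, so the construction takes quasi-polynomial time.

*Proof of Proposition 3.1.* In a random question, two slots with different values of $t$ sit at independent uniform points. Thus each point carries $D=mk/|Y|\ge k/\xi$ slots. Distinct polynomials of degree at most $d(h+1)$ agree on at most a fraction $2d(h+1)/q$ of the slots, which proves (1). The polynomial $P_\star(\Gamma(t)+uy_3)$ is a label, which proves (2).

For (3), let $f(y)$ maximize $p(y,v)$ over $v\ne P_\star(y)$. List the polynomials of degree at most $d$ that agree with $f$ on a fraction at least $\gamma/4$ of $Y$. By inclusion–exclusion, there are at most $8/\gamma$ of them. None equals $P_\star$. Let $Y_0$ be the set where $f$ agrees with some listed polynomial.

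Replace the values of $f$ on $Y_0$ by random ones. Apply Hoeffding's inequality and a union bound over the at most $q^{(d+1)^{n+1}}$ polynomials. For some outcome, no polynomial of degree at most $d$ agrees with the new function on a fraction $\gamma/2$ of $Y$. By Theorem 3.2, on a random line, the best univariate polynomial of degree at most $d$ agrees with $f$ *outside $Y_0$* on an expected fraction below $\gamma$ of the line.

Now select any one label $\pi$ for each question, and consider the event that $\pi$ agrees with $f$ at a random slot of a random question. For fixed $t$, the slots run over a uniformly random line, so points outside $Y_0$ contribute at most $\gamma$.

Next, let $Q$ be a listed polynomial. If $\pi=Q(\Gamma(t)+uy_3)$, then $Q$ satisfies the identities at $y_0$, which has probability at most $4d/q$. Otherwise $\pi$ and $Q$ agree on at most a fraction $2d(h+1)/q$ of the slots. The event therefore has probability at most
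$$\gamma+\frac8\gamma\cdot\frac{4d+2d(h+1)}q\le2\gamma.$$
Averaging over labels gives $\mathbb E_y\,p(y,f(y))\le2\gamma$. Since $\sum_vp(y,v)\le1$,
$$X:=\mathbb E_y\sum_{v\ne P_\star(y)}p(y,v)^2\le2\gamma.$$

We need a second bound when $\sigma=|\mathcal S|/m$ is small. Let $\phi(y)$ be the fraction of slots at $y$ that belong to $\mathcal S$. Its mean is $\sigma$. Cauchy–Schwarz and pairwise independence yield
$$\operatorname{Var}\phi=\mathbb E_\ell\Big[\mathbf 1_{\mathcal S}(\ell)\,\mathbb E_i\big(\phi(y(\ell,i))-\sigma\big)\Big]\le\sqrt{\frac{\sigma\operatorname{Var}\phi}{q-h}}.$$
Hence $X\le\mathbb E\,\phi^2\le\sigma^2+\sigma/(q-h)$. The smaller of our two bounds is at most $\sigma(\sqrt{2\gamma}+1/(q-h))\le\xi\sigma$. The left side of (3) equals $mX$. □

## 4. Fundamental Lemmata

From now on, we scale the signal so that $\tau=1$.

**4.1. The Hidden Solution Lemma.** The first lemma conceals a satisfying assignment in an instance whose optimal coefficients fall just short of Tropp's bound.

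**Lemma 4.1** (Hidden Solution). *Fix $\kappa<K/E$. There are a constant $a>\max\{\kappa,1\}$ and a quasi-polynomial-time map from formulae with a marked variable to instances of (2.1) with the following property. If the formula has exactly one satisfying assignment, then the instance has type $(K,E)$, its solution is $a\mathbf 1_\Lambda$, and every index in $\Lambda$ reveals the value of the marked variable.*

The atoms will be labels. Two labels acquire a negative inner product when they agree, so consistent labels approximate the signal better together than separately. A false label has residual correlation just below one, and it could earn its place only in the company of other false labels that agree with it. Proposition 3.1 denies it that company.

**4.2. Proof of the Hidden Solution Lemma.** For a small rational $\eta>0$, define
$$\rho=\frac EK+\eta,\qquad \alpha=\frac{1-E}K-2\eta,\qquad \beta=1-\frac EK-2\eta,\qquad a=\frac{1-2\eta}\rho .$$
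Then
$$\rho+\beta+\eta=1,\qquad \beta-\alpha=1-\frac1K,\qquad \rho+\alpha+\eta=\frac1K.$$
Since $E/K<1$, we may fix $\eta$ so that $\alpha>0$, $a>\kappa$ and $\rho a^2>1$. Set
$$c_1=\rho-a^{-2},\qquad c_2=\frac{c_1\eta}{c_1+\eta},\qquad M_0=\frac1{c_2\sqrt\rho},\qquad M=\frac{2M_0^2}{\sqrt\rho}.$$
Apply Proposition 3.1 with $\xi<\min\{\eta/a,\ \eta/(3M^2)\}$.

*The instance.* The indices are the pairs $(\ell,\pi)$. For a real coefficient vector $c$, put
$$C(\ell,i,v)=\sum_{\pi:\,\pi(i)=v}c_{\ell\pi},\qquad \sigma_\ell=\sum_\pi c_{\ell\pi},$$
$$V(c)=\frac1k\sum_{y,v}\Bigg[\sum_{(\ell,i)\text{ at }y}C(\ell,i,v)^2-\frac1D\bigg(\sum_{(\ell,i)\text{ at }y}C(\ell,i,v)\bigg)^2\Bigg].$$
Each bracket is a sum of squared deviations from a mean, so it is nonnegative. Let
$$Z_{\ell\ell'}=\frac{\#\{(i,i'):y(\ell,i)=y(\ell',i')\}}{kD}.$$
The matrix $Z$ is positive semidefinite, its rows sum to one, and $Z_{\ell\ell}\le k/D\le\xi$. Put $\rho_\ell=\rho+(\beta-\alpha)Z_{\ell\ell}$, so that $a\rho_\ell\le1-\eta$. Define $G$ and $z$ by
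$$\langle Gc,c\rangle=\sum_{\ell,\pi}\rho_\ell c_{\ell\pi}^2+\beta V(c)+\alpha\langle Z\sigma,\sigma\rangle+\eta\|\sigma\|_2^2,\qquad z_{\ell\pi}=a(\rho_\ell+\alpha+\eta).$$
Then $G\succeq\rho I$. The diagonal entries of $V$ equal $1-Z_{\ell\ell}$, so $G$ has a unit diagonal. Let $\Lambda$ list the true labels.

*The geometry.* The restriction of $V$ to $\Lambda$ has matrix $I-Z$. Therefore
$$G_\Lambda=I-(1-1/K)(Z-\operatorname{diag}Z),$$
and a Neumann series gives $\|G_\Lambda^{-1}\|_{\infty,\infty}\le K$.

Let $\omega$ be a false label. It agrees with $P_\star$ on at most a fraction $\xi$ of its slots. Each of the two terms of $V$ thus contributes at most $\xi$ to $\sum_{\lambda\in\Lambda}|V_{\lambda\omega}|$. Hence
$$\sum_{\lambda\in\Lambda}|G_{\lambda\omega}|\le2\xi+\alpha+\eta\le\frac{1-E}K. \tag{4.1}$$
It follows that $\operatorname{ERC}(\Lambda)\ge E$.

*The residual.* Since $V(\mathbf 1_\Lambda)=0$, the vector $\mathbf 1_\Lambda$ lies in the kernel of $V$. So $z-aG\mathbf 1_\Lambda$ vanishes on $\Lambda$ and equals $a\rho_\ell$ at each false label of $\ell$.

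*Optimality, one question at a time.* The data are real and $G$ is positive definite, so every solution is real. Consider a competitor $a\mathbf 1_\Lambda+d$. Write $e_\ell$ for the entry of $d$ at the true label of $\ell$, and write $f_\ell$ for its entries at the false labels. Put $t_\ell=\sum_\pi f_{\ell\pi}$ and $w_\ell=\|f_\ell\|_1$.

Removing a true label saves one unit of penalty and forces $e_\ell=-a$. The saving is therefore at most $e_\ell^2/a^2$. Discarding the term with $Z$, we obtain
$$J(a\mathbf 1_\Lambda+d)-J(a\mathbf 1_\Lambda)\ge\beta V(d)+\sum_\ell\Delta_\ell, \tag{4.2}$$
where
$$\Delta_\ell=c_1e_\ell^2+\eta(e_\ell+t_\ell)^2+\sum_{\pi:\,f_{\ell\pi}\ne0}\big(\rho_\ell f_{\ell\pi}^2-2a\rho_\ell f_{\ell\pi}+1\big).$$

We estimate $\Delta_\ell$ in two ways. First, $\rho_\ell+\beta\ge1-\eta$, and $(1-\eta)(x^2-2|x|)+1\ge\eta$ for every real $x$. Thus
$$\Delta_\ell+\beta\|f_\ell\|_2^2\ge\eta\qquad\text{if }w_\ell>0. \tag{4.3}$$
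Second, $c_1e^2+\eta(e+t)^2\ge c_2t^2$ and $\rho x^2+1\ge2\sqrt\rho\,|x|$. Thus
$$\Delta_\ell\ge c_2t_\ell^2-2|t_\ell|+2\sqrt\rho\,w_\ell\ge2\sqrt\rho\,w_\ell-\frac1{c_2}\ge\sqrt\rho\,w_\ell\qquad\text{if }w_\ell\ge M_0. \tag{4.4}$$

*Optimality, all questions together.* Call a question *light* if $0<w_\ell\le M_0$, *medium* if $M_0<w_\ell\le M$, and *heavy* if $w_\ell>M$. Let $n_1,n_2,n_3$ count the three classes. Call a point *good* if at least half of its slots belong to questions that are not heavy.

In $V(d)$, retain only the brackets with $y$ good and $v\ne P_\star(y)$. These involve only false labels. A bracket equals $\min_x\sum(C-x)^2$, so deleting the heavy slots can only decrease it. Each retained bracket is therefore at least
$$\sum_{\text{light slots}}C^2-\frac2D\bigg(\sum_{\text{light or medium slots}}|C|\bigg)^2. \tag{4.5}$$

Apply Proposition 3.1(3) to the light and medium questions, with weights $|f_{\ell\pi}|/M$. The negative terms in (4.5) subtract at most $2\xi M^2(n_1+n_2)$ from $V(d)$.

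For a light question, Proposition 3.1(1) gives
$$\frac1k\sum_i\ \sum_{v\ne P_\star(y(\ell,i))}C(\ell,i,v)^2\ge\|f_\ell\|_2^2-\xi M_0^2,$$
because the matrix of this quadratic form differs from the identity by at most $\xi$ in each entry. We must remove the slots at points that are not good. At such points the heavy slots are a majority, so at most $kn_3$ light slots are removed in total. Each contributed at most $M_0^2/k$. Altogether,
$$V(d)\ge\sum_{\ell\text{ light}}\|f_\ell\|_2^2-3\xi M^2(n_1+n_2)-M_0^2n_3 .$$

By (4.4), medium questions have $\Delta_\ell\ge1$, and heavy questions have $\Delta_\ell\ge2M_0^2$. Together with (4.3), this shows that the right side of (4.2) is at least
$$(\eta-3\xi M^2)(n_1+n_2)+M_0^2n_3+c_1\sum_{\ell:\,w_\ell=0}e_\ell^2 .$$
This quantity is positive unless $d=0$. So $a\mathbf 1_\Lambda$ is the unique solution, and Proposition 3.1(2) completes the proof. □

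**4.3. The Diameter Lemma.** The second lemma says that sparse near-solutions over an incoherent dictionary lie close together. If two were far apart, the union of their supports would be better than both.

**Lemma 4.2** (Diameter). *Suppose that $n\mu\le\theta<\frac12$. Let $c$ solve (2.1), and let $c'$ satisfy $J(c')\le J(c)+\Delta$. If both have at most $n$ nonzero entries, then*
$$\|c-c'\|_1\le\frac{2n}{\sqrt{(1-\theta)(1-2\theta)}}+O_\theta\big(\sqrt{n\Delta}\big).$$

*Proof.* Let $S=\operatorname{supp}(c')$ and $U=S\cup\operatorname{supp}(c)$. Denote the least-squares fits on these sets by $c_S$ and $c_U$. The optimality of $c$ gives $\|\Phi(c'-c_S)\|_2^2\le\Delta$. Since $G_S\succeq\frac12I$, it follows that $\|c'-c_S\|_1\le\sqrt{2n\Delta}$.

Put $e=c_U-c_S$. Passing from $S$ to $U$ costs at most $n$ in penalties and saves $\|\Phi e\|_2^2$ in error. Hence $\|\Phi e\|_2^2\le n+\Delta$.

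Let $\sigma=\operatorname{sgn}e$ and $w=G_U^{-1}\sigma-G_S^{-1}\sigma_S$, where the second term is padded with zeros. Since $Ge$ vanishes on $S$,
$$\|e\|_1=\langle\Phi e,\Phi w\rangle,\qquad \|\Phi w\|_2^2=\sigma^*G_U^{-1}\sigma-\sigma_S^*G_S^{-1}\sigma_S .$$
Expand both inverses in Neumann series. The terms whose indices all lie in $S$ cancel, so
$$\|\Phi w\|_2^2\le\sum_{j\ge0}\mu^j\big(|U|^{j+1}-|S|^{j+1}\big)\le\sum_{j\ge0}\mu^j\big((2n)^{j+1}-n^{j+1}\big)\le\frac n{(1-\theta)(1-2\theta)}.$$
Cauchy–Schwarz now gives
$$\|c_U-c'\|_1\le\frac n{\sqrt{(1-\theta)(1-2\theta)}}+O_\theta\big(\sqrt{n\Delta}\big).$$
The same argument applies with $c$ in place of $c'$. Add the two bounds. □

## 5. Subset Selection

**5.1. Proof of Theorem A.** Suppose that such an algorithm exists. Given a uniquely satisfiable formula, mark each variable in turn, apply Lemma 4.1, and run the algorithm. After majority votes over repeated runs, we obtain the satisfying assignment in quasi-polynomial time.

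Valiant and Vazirani [VV86] give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Since assignments can be checked, 3SAT has an efficient algorithm. □

The choice $K=1/(1-\theta)$ and $E=(1-2\theta)/(1-\theta)$ is instructive. By (4.1) and the formula for $G_\Lambda$, every atom of the hard instance satisfies
$$\sum_{\lambda\in\Lambda\setminus\{\omega\}}|\langle\varphi_\omega,\varphi_\lambda\rangle|\le\theta.$$
This is the only consequence of incoherence that Tropp's argument uses. To improve on $1/(1-2\theta)$, one has to use more.

**5.2. The Algorithm for Theorem B.** We use the bound $|H_{\omega\lambda}|\le\theta/m$ on each individual entry. The method of exhaustive sampling followed by linear programming comes from Arora, Karger and Karpinski [AKK99]. Implied constants depend only on $\theta$, except in running times.

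Define the *field* of a coefficient vector by $u(c)=z-Hc$. As a function of one coordinate, $J$ equals $|c_\omega-u_\omega(c)|^2+\mathbf 1[c_\omega\ne0]$ plus a constant. So a solution satisfies
$$u_\omega(c)=c_\omega\ \text{ on its support},\qquad |u_\omega(c)|\le1\ \text{ off its support}. \tag{5.1}$$
Below, $c$ is any solution with at most $m$ atoms, and $S$ is its support.

If another such solution $c'$ omits $\omega$, then (5.1) and Lemma 4.2 give
$$|c_\omega|\le1+\mu\|c-c'\|_1\le\kappa_0(\theta).$$
For bounded $m$, we may therefore enumerate these solutions and intersect their supports. Henceforth, fix a small $\gamma>0$ and assume that $m$ is large in terms of $\gamma$.

*Step 1: Find a center.* We use iterative thresholding with a decreasing cutoff, as in [Mal09]. Suppose that $\operatorname{supp}(b)\subset S$ and $\|c-b\|_\infty\le r$. Then $\|u(b)-u(c)\|_\infty\le\theta r$. Keep the entries of $u(b)$ whose modulus exceeds $1+\theta r$. By (5.1), the resulting vector is supported in $S$ and lies within $1+2\theta r$ of $c$.

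Start from $b=0$ and $r\ge2\|z\|_\infty$. In polynomial time, we reach a vector $b$ such that, for every $c$ under consideration,
$$\operatorname{supp}(b)\subset S,\qquad\|c-b\|_\infty\le B:=2/(1-2\theta).$$
Put $g=z-Gb$ and $J_0=\|s-\Phi b\|_2^2$. Since $g=(z-Gc)+G(c-b)$, we have $\|g\|_\infty\le1+2B$.

*Step 2: List the possible fields.* Let $d=c-b$. With probability $|d_\omega|/(Bm)$, draw column $\omega$ of $H$ multiplied by $Bm\operatorname{sgn}d_\omega$. With the remaining probability, draw zero. This random vector has mean $Hd$, and its entries are at most $B\theta$ in modulus.

By Hoeffding's inequality, some average of $O(\gamma^{-2}\log N)$ draws is uniformly within $\gamma/2$ of $Hd$. This is Maurey's argument [Pis81]. Round the phases to a fixed finite net, enumerate all the averages, and subtract each from $u(b)$. We obtain a list of $N^{O(\log N)}$ vectors. For each $c$, it contains a *faithful* vector $v$, meaning that $\|v-u(c)\|_\infty\le\gamma$.

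*Step 3: Price each field.* For each listed $v$, set $p=v-b$. For $x\in[0,1]^\Omega$, set $d(x)=(x_\omega p_\omega)_\omega$. Solve the linear program
$$\operatorname{val}(v)=\min_x\ \sum_\omega x_\omega-\operatorname{Re}\langle g,d(x)\rangle$$
subject to the constraints

- $\sum_\omega x_\omega\le m$, and $x_\omega=1$ on $\operatorname{supp}(b)$;
- $x_\omega=0$ whenever $|p_\omega|>B+1$; and
- the real and imaginary parts of each entry of $u(b+d(x))-v$ lie in $[-2\gamma,2\gamma]$.

Discard $v$ if the program is infeasible. If $v$ is faithful to $c$, then $x=\mathbf 1_S$ is feasible by (5.1). Since $J(c)=J_0+|S|-\operatorname{Re}\langle g,c-b\rangle$, we have
$$J_0+\operatorname{val}(v)\le\min J+C\gamma m\qquad\text{for faithful }v. \tag{5.2}$$

Conversely, let $x$ solve the program for any remaining $v$. Draw independent Bernoulli variables $X_\omega$ with means $x_\omega$, and put $\tilde c=b+d(X)$. Its support lies in $\{\omega:X_\omega=1\}$. Because $H$ has a zero diagonal,
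$$\mathbb E\,J(\tilde c)\le J_0-2\operatorname{Re}\langle g,d(x)\rangle+\sum_\omega x_\omega(|p_\omega|^2+1)+\langle Hd(x),d(x)\rangle .$$
The last constraint says that $Hd(x)=g-p+O(\gamma)$ in each entry. Also, $\|d(x)\|_1=O(m)$. Hence, after enlarging $C=C(\theta)$ if necessary,
$$\min J\le\mathbb E\,J(\tilde c)\le J_0+\operatorname{val}(v)+C\gamma m. \tag{5.3}$$

*Step 4: Select the atoms.* Retain each $v$ whose value is within $2C\gamma m$ of the least value. Return
$$F=\{\omega:|v_\omega|>1+\gamma\text{ for every retained }v\}.$$

By (5.2) and (5.3), every faithful vector is retained. So (5.1) gives $F\subset S$.

Now fix an index $\omega$ and a retained $v$. The nonnegative variable $J(\tilde c)-\min J$ has mean $O(\gamma m)$. The variance of $\sum X_\lambda$ is at most $m$, and the variance of $u_\omega(\tilde c)$ is $O(1/m)$. By the inequalities of Markov and Chebyshev, some outcome satisfies
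$$J(\tilde c)\le\min J+O(\gamma m),\qquad\|\tilde c\|_0\le(1+\gamma)m,\qquad|u_\omega(\tilde c)-v_\omega|\le4\gamma .$$
Apply Lemma 4.2 with $n=(1+\gamma)m$ and with $(1+\gamma)\theta$ in place of $\theta$. It yields
$$|u_\omega(c)-v_\omega|\le\kappa_0(\theta)-1+O(\sqrt\gamma).$$
If $|c_\omega|>\kappa$, then $|v_\omega|>1+\kappa-\kappa_0(\theta)-O(\sqrt\gamma)$. This exceeds $1+\gamma$ when $\gamma$ is small, so $\omega\in F$. Randomness entered only in the analysis. □

**5.3. The Lower Bound for Theorem B.** We construct two tied solutions that nearly attain the bound of Lemma 4.2, and we let an NP-hard question break the tie. Equiangular dictionaries are a familiar source of extremal examples; see [HSIG12].

Take a graph on $\nu$ vertices, with $\nu$ large, and ask whether it has an independent set of size $k$. Put $n=\nu^2$, $m=n+1+\nu$ and $\mu=\theta/m$.

*The tie.* Choose a rational $\zeta$ with $1<\zeta<\sqrt{(1-\theta)/(1-2\theta)}$, and put $h_\star=\theta\zeta/(1-\theta)$. As $\zeta$ approaches its upper limit, $1+2h_\star$ approaches $\kappa_0(\theta)$. So we can fix $\zeta$ and a rational $\zeta_0$ slightly below $1+h_\star$ for which
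$$|\zeta_0-h_\star|<1,\qquad \zeta_0+h_\star>\max\{\kappa,1\}.$$
Note also that $0<\zeta-h_\star<1<\zeta+h_\star$.

Form two blocks $P$ and $Q$ of $n+1$ atoms each. Let $\sigma$ equal $1$ on $P$ and $-1$ on $Q$, and define
$$G_0=(1+\mu)I-\mu\sigma\sigma^T\succeq(1-2\theta)I.$$
Set $z_\omega=\zeta$, except at one special atom in each block, where $z_\omega=\zeta_0$. Let $o$ be the special atom of $P$.

Use the identity $\mu t^2=\max_h(2ht-h^2/\mu)$ with $t=\langle\sigma,c\rangle$, and maximize over $c$ first. We find that
$$\max_c\big(\|s\|_2^2-J(c)\big)=\max_h\Psi(h),\qquad \Psi(h)=\sum_\omega\left(\frac{(z_\omega+\sigma_\omega h)^2}{1+\mu}-1\right)_+-\frac{h^2}\mu .$$
Every solution arises from a maximizer $h$. It has $c_\omega=(z_\omega+\sigma_\omega h)/(1+\mu)$ where the quantity in parentheses is positive, and $c_\omega=0$ where it is negative.

The maximizers stay bounded as $\nu\to\infty$, because $2\theta<1$. Meanwhile, $\mu\Psi$ converges locally uniformly to
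$$\theta\big((\zeta+h)^2-1\big)_++\theta\big((\zeta-h)^2-1\big)_+-h^2 .$$
This limit is the maximum of four concave quadratics. Their peak values are $0$, $2\theta(\zeta^2-1)$, and twice $\theta(\zeta^2/(1-\theta)-1)$. By the choice of $\zeta$, the last value is strictly the largest, and it is attained at $\pm h_\star$.

For large $\nu$, therefore, the optimal supports are exactly $P$ and $Q$, which are tied by symmetry. In the solution on $P$, the coefficient $a$ of the atom $o$ tends to $\zeta_0+h_\star>\kappa$.

*Breaking the tie.* Add one atom for each vertex $j$, with $z_j=1$. For a small $\lambda>0$, give adjacent vertices inner product $\lambda$. Give each vertex inner product $-\lambda/(2a)$ with $o$. All other new inner products are zero. Finally, decrease $z_o$ by $\lambda(k-\frac12)/(2a)$.

An optimal support $U$ maximizes the gain $z_U^TG_U^{-1}z_U-|U|$. At $\lambda=0$, the maximizers are the sets $P\cup T$ and $Q\cup T$, where $T$ is any set of vertices. Let $e(T)$ count the edges within $T$. The derivatives of the two gains at $\lambda=0$ are
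$$|T|-2e(T)-k+\tfrac12\qquad\text{and}\qquad-2e(T).$$
The maximum of $|T|-2e(T)$ is the independence number. So the best support of the first kind wins to first order, by at least $\lambda/2$, if there is an independent set of size $k$. Otherwise it loses by at least $\lambda/2$.

The gains at $\lambda=0$ are rationals of polynomial length, so unequal gains differ by at least $2^{-\operatorname{poly}(\nu)}$. For $\lambda\le1/\operatorname{poly}(\nu)$, we have $G\succeq(\frac12-\theta)I$, and the first two derivatives of the gains and coefficients are polynomially bounded. A choice $\lambda=2^{-\operatorname{poly}(\nu)}$ therefore makes the first-order comparison decisive.

The instance has coherence $\mu$, and its solutions have at most $m$ atoms. If the independent set exists, every solution has $c_o>\kappa$. If it does not, every solution has $c_o=0$. Any $\kappa$-selection decides between the two cases. □

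## 6. Approximation with an Error Constraint

**6.1. Proof of the First Part of Theorem C.** We may assume $\lambda>0$. Take the instance of Lemma 4.1 with $\kappa=\sqrt\lambda\,K/E$. Add to $s$ a unit vector orthogonal to the dictionary, so that the residual is nonzero. Set
$$\varepsilon^2=\|s\|_2^2-a^2\sum_\ell(\rho_\ell+\alpha+\eta).$$
This number can be computed without knowing $\Lambda$, and it equals the squared error of $a\mathbf 1_\Lambda$. Any other vector with at most $m$ atoms and error at most $\varepsilon$ would contradict Lemma 4.1. So $a\mathbf 1_\Lambda$ is the unique solution of (2.2).

The residual correlations are at most one, and $\|\Phi_\Lambda^+\|_{2,1}^2\le m\|G_\Lambda^{-1}\|_{2,2}\le mK$. Therefore
$$\varepsilon^2(1+\lambda R^2)\le\varepsilon^2+\frac{\lambda mK}{E^2}<\varepsilon^2+\frac{a^2m}K\le\|s\|_2^2 .$$
The empty set does not meet the guarantee, so the algorithm must return an optimal atom. Conclude as in Section 5.1. □

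**6.2. Proof of the Second Part.** Take a graph on $n>k$ vertices with adjacency matrix $A$. Put $t=\theta/n^3$, and let
$$G=I+tA,\qquad s=\Phi\mathbf 1,\qquad\varepsilon^2=k.$$
The instance is $\theta$-incoherent with $m=n$. By the Schur complement formula, the least squared error after omitting a set $T$ of atoms is
$$|T|+2t\,e(T)-r_T,\qquad\text{where }0\le r_T\le2t^2n^3\le t .$$
So $T$ can be omitted exactly when $|T|<k$, or when $T$ is an independent set of size $k$.

Suppose that an algorithm guarantees error $f(m)\,\varepsilon$ with $f(m)=o(\sqrt m)$. Its output $F$ omits at most $kf(n)^2+1$ atoms, so $F$ is nonempty once $n>n_0(k)$. If the graph has an independent set of size $k$, then some such set is disjoint from $F$. We may therefore delete $F$ without changing the answer.

Repeat until $F$ is empty or at most $k$ vertices remain, and then search exhaustively. The size of the last graph is bounded in terms of $k$. This is a fixed-parameter algorithm for Independent Set, which is W[1]-complete [DF95]. □

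## 7. Horizons

The ratio $\|G_\Lambda^{-1}\|_{\infty,\infty}/\operatorname{ERC}(\Lambda)$ entered [Tro04] through the analysis of one convex program. We have seen that it also marks the limit of all efficient algorithms in the worst case.

Several questions remain. Theorem B locates the threshold for quasi-polynomial time, and I do not know whether polynomial time suffices for any $\kappa$ strictly between $\kappa_0(\theta)$ and $1/(1-2\theta)$. Under the cumulative coherence hypothesis $\mu_1(m)\le\theta$, the threshold lies between the same two numbers, but our algorithm does not apply. It would also be good to base Theorem A on $\mathrm{NP}\ne\mathrm{RP}$ alone. A version of Proposition 3.1 of polynomial size would suffice.

## Appendix A. From Gram Matrices to Atoms

Let $G$ be rational and positive definite. Factor it as $LDL^T$ over the rationals, with $D$ diagonal. Write each diagonal entry $p/q$ as $pq/q^2$, and expand $pq$ in binary. Every power of two is a square or the sum of two equal squares, so each entry of $D$ is a short sum of rational squares. This yields, in polynomial time, a rational matrix $\Phi$ with $\Phi^T\Phi=G$. The signal $s=\Phi G^{-1}z$ satisfies $\Phi^Ts=z$.
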